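\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathcal C}
\newcommand{\GG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\uu}{\overline u}
\newcommand{\vv}{\underline v}
\newcommand{\BUC}{\mathrm{BUC}}

\title{Isaacs conditions for infinite dimensional\\ differential games with hybrid controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
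We study a discounted zero-sum differential game in a Hilbert space. The maximizer has continuous and switching controls, and the minimizer has impulse controls as well. Contrary to a theorem of Shaiju and Dharmatti, the Isaacs condition alone gives neither a value nor uniqueness of viscosity solutions. We prove both under an additional acyclicity condition on the Hamiltonians, with no relation between the costs of the two players. When the impulses range over a closed subspace which is invariant under the semigroup or lies in the domain of its generator, we find the exact condition for a value to exist for all costs, all discount rates and all running charges on the state and the minimizer's mode. It is the Isaacs condition together with a total ordering of the maximizer's modes along each coset of the subspace. Without impulses, and with charges on the state only, the ordering is replaced by the existence of a saddle point in every $2\times2$ submatrix of the Hamiltonians.
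\end{abstract}

\section{Introduction and preliminaries}

Evans and Souganidis \cite{ES} characterized the Elliott--Kalton values of a differential game as viscosity solutions. Kocan, Soravia and \'Swi\k{e}ch \cite{KSS} carried this over to Hilbert spaces, using the theory of Tataru \cite{T} and Crandall and Lions \cite{CL}. Games with switching and with impulse controls were treated by Yong \cite{Y1,Y2}. A switching game leads to a system of quasi-variational inequalities with two obstacles. Uniqueness for this system is usually proved under the \emph{nonzero loop condition}: there is no loop of switches along which the two players pay the same total. This condition, or a variant, is assumed in \cite{IK,DHM,DHMZ,EM,HMM}. In \cite{DHMZ} it remains a standing hypothesis even when the state is uncontrolled and the payoff splits between the players. The impulse games of \cite{Co,Pe} are also solved under conditions which tie the costs of one player to those of the other.

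Shaiju and Dharmatti \cite{SD} consider a game in a Hilbert space in which both players have continuous and switching controls and the minimizer also has impulses. Their main theorem asserts that, under the Isaacs condition and with no loop condition, the game has a value which is the unique viscosity solution of the associated system.

That assertion is false as stated (Example~\ref{ex:basic}). In this paper we ask for which dynamics and running costs it is true. We give a sufficient condition, which concerns the Hamiltonians alone and leaves the costs of the two players unrelated (Theorem~\ref{thm:main}). We then give necessary and sufficient conditions for the value to exist for all costs, all discount rates and two natural classes of additional running charges, when the impulses range over a suitable subspace (Theorem~\ref{thm:exact}). The underlying comparison theorem also bounds the gap between the two values. Without impulses, it shows that a loop can be harmful only if it is both free of net cost and a cycle of strict improvements for the Hamiltonians (Corollary~\ref{cor:gap}).

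The remainder of this section contains the assumptions and the main results. In \S2 we use dynamic programming to show that both values are viscosity solutions. The comparison theorem and the existence of value are proved in \S3. Games without a value are constructed in \S4, and \S5 contains some final remarks.

\medskip
Let $\E$ be a real separable Hilbert space, and let $-A$ generate a strongly continuous contraction semigroup $S(t)$ on $\E$. Player 1 maximizes and player 2 minimizes. Their continuous controls $a$ and $b$ take values in compact metric spaces $U^1$ and $U^2$. Their modes $i$ and $j$ lie in finite sets $D^1$ and $D^2$, with $m_1$ and $m_2$ elements. A \emph{move} is a switch of one's own mode or, for player 2, the addition of an impulse $\xi\in K\subset\E$ to the state. A \emph{control} consists of a measurable continuous control and an ordered list of moves with nondecreasing times, finitely many in each bounded interval. Several moves may be made at one instant, including time $0$. Between impulses the state is the mild solution of
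\[
\dot y(t)+Ay(t)=f^{i(t)j(t)}(y(t),a(t),b(t)),\qquad y(0-)=x .
\]
The running cost is $k^{ij}(x,a,b)$. The switches cost $c^1(i,i')$ and $c^2(j,j')$, and an impulse costs $l(\xi)$. We assume the following.

\begin{itemize}
\item[(A1)] The functions $f$ and $k$ are bounded, continuous, and $L$-Lipschitz in $x$. We put $B=\sup\|f\|$.
\item[(A2)] All switching and impulse costs are at least $c_0>0$, and $l(\xi)\to\infty$ as $\|\xi\|\to\infty$ in $K$.
\item[(A3)] The set $K$ lies in a closed subspace $F$ of $\E$ which is either invariant under $S(t)$ or contained in $D(A)$.
\end{itemize}

The choice $F=\E$ is always possible, and a smaller $F$ makes the hypotheses below weaker. If $A$ is bounded, every closed subspace qualifies. For games without impulses we take $F=\{0\}$. Unlike \cite{SD}, we do not require $K$ to be convex or $l$ to be continuous, subadditive or bounded.

Let $\lambda>0$ be the discount rate. The payoff up to time $T$ is
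\[
J_T=\int_0^Te^{-\lambda t}k\,dt-\sum_{\text{player 1}}e^{-\lambda\tau}(\text{cost})+\sum_{\text{player 2}}e^{-\lambda\tau}(\text{cost}),
\]
where the sums run over the moves made at times $\tau<T$. We put $J=\limsup_{T\to\infty}J_T$, which agrees with the payoff of \cite{SD} whenever the latter is defined. A \emph{strategy} maps the opponent's controls to one's own, so that controls which agree on $[0,t]$ have images which agree on $[0,t]$. For the initial position $(x,i,j)$ the values are
\[
V_-^{ij}(x)=\inf_\beta\sup_{\omega^1}J(\omega^1,\beta(\omega^1)),\qquad
V_+^{ij}(x)=\sup_\alpha\inf_{\omega^2}J(\alpha(\omega^2),\omega^2),
\]
where $\alpha,\beta$ are strategies and $\omega^1,\omega^2$ are controls. The game \emph{has a value} if $V_-\equiv V_+$.

Put $\GG^{ij}(x,p,a,b)=\ip{p}{f^{ij}(x,a,b)}+k^{ij}(x,a,b)$, and define the Hamiltonians
\[
G_-^{ij}=\max_a\min_b\GG^{ij},\qquad G_+^{ij}=\min_b\max_a\GG^{ij}.
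\]
Each of them satisfies
\begin{equation}\label{eq:lip}
|G(x,p)-G(x',p')|\le B\|p-p'\|+L(1+\|p\|)\|x-x'\|.
\end{equation}
The obstacles are
\begin{gather*}
M_+^{ij}w=\max_{i'\ne i}\,[w^{i'j}-c^1(i,i')],\qquad
M_-^{ij}w=\min_{j'\ne j}\,[w^{ij'}+c^2(j,j')],\\
Nw^{ij}(x)=\inf_{\xi\in K}\,[w^{ij}(x+\xi)+l(\xi)],\qquad
M_*^{ij}w=\min\{M_-^{ij}w,\,Nw^{ij}\},
\end{gather*}
with the usual conventions for empty sets.

We write $\BUC$ for the bounded uniformly continuous functions on $\E$. As in \cite{CL}, a \emph{test function} is a sum $\Phi=\phi+\psi$, where $\phi$ is $C^1$ and $\psi$ is Lipschitz with constant $L(\psi)$. We set
\[
D_A^-\Phi(x)=\liminf_{t\downarrow0,\ y\to x}\frac{\Phi(y)-\Phi(S(t)y)}{t}.
\]

\begin{definition}\label{def:scalar}
Let $O\subset\E$ be open and let $G:\E\times\E\to\R$. A function $w\in\BUC$ is a \emph{$G$-subsolution in $O$} if
\[
\lambda w(x)+D_A^-\Phi(x)\le\sup_{\|q\|\le L(\psi)}G(x,D\phi(x)+q)
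\]
whenever $\Phi$ is a test function and $w-\Phi$ has a local maximum at $x\in O$. It is a \emph{$G$-supersolution in $O$} if $-w$ is a subsolution in $O$ for the Hamiltonian $-G(x,-p)$.
\end{definition}

\begin{definition}\label{def:system}
Let $G=(G^{ij})$ be $G_-$ or $G_+$, and let $u=(u^{ij})$ and $v=(v^{ij})$ have components in $\BUC$.
\begin{itemize}
\item $u$ is a \emph{subsolution of the system} SQVI$(G)$ if, for all $i,j$, we have $u^{ij}\le M_*^{ij}u$ and $u^{ij}$ is a $G^{ij}$-subsolution in $\{u^{ij}>M_+^{ij}u\}$.
\item $v$ is a \emph{supersolution of} SQVI$(G)$ if, for all $i,j$, we have $v^{ij}\ge M_+^{ij}v$ and $v^{ij}$ is a $G^{ij}$-supersolution in $\{v^{ij}<M_*^{ij}v\}$.
\end{itemize}
A \emph{viscosity solution} is both a subsolution and a supersolution.
\end{definition}

In the notation of \cite{SD} we have $H_\pm=-G_\mp$, and the solutions of SQVI$(G_\mp)$ are the $\BUC$ viscosity solutions of (HJI$\pm$). Indeed, by Ekeland's principle the points at which a $\BUC$ function is touched by a test function from a given side are dense. So an obstacle inequality which holds at these points holds everywhere.

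The \emph{Isaacs condition} is $G_-\equiv G_+$. When it holds we write $G$ for the common Hamiltonian.

\begin{example}\label{ex:basic}
Take $A=0$, $f=0$, $\lambda=1$, $K=\{0\}$, $l(0)=1$ and $D^1=D^2=\{1,2\}$. Let every switch cost $1$, and let $k^{ij}=2$ if $i=j$ and $k^{ij}=0$ otherwise. All the hypotheses of \cite{SD} hold. For $0\le s\le1$ put $w^{ij}=s+1$ if $i=j$ and $w^{ij}=s$ otherwise. Then
\[
M_+^{ij}w<w^{ij}=M_*^{ij}w,\quad w^{ij}\le k^{ij}\quad(i=j);\qquad
M_+^{ij}w=w^{ij}<M_*^{ij}w,\quad w^{ij}\ge k^{ij}\quad(i\ne j).
\]
So each $w$ is a viscosity solution. Start the game at $i=j=1$. If player 1 answers every switch by a switch, the costs cancel and the modes always agree, so $V_+^{11}\ge2$. If player 2 switches once and then answers every switch, the modes always differ, so $V_-^{11}\le1$. Thus there is no value.

The gap in \cite{SD} is in Step~3 of the proof of their Theorem~3.3. The mode of player~1 is changed there, and the strict inequalities obtained in Steps 1 and 2 need not survive the change.
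\end{example}

We now describe what must be added to the Isaacs condition. Fix $p\in\E$ and a coset $\CC=x+F$. In the spirit of the improvement paths of \cite{MS}, let $\Gamma(\CC,p)$ be the directed graph on $D^1\times D^2$ which has
\begin{itemize}
\item an \emph{arrow of player 1} from $(i,j)$ to $(i',j)$ if $G^{i'j}(y,p)>G^{ij}(y,p)$ for some $y\in\CC$;
\item an \emph{arrow of player 2} from $(i,j)$ to $(i,j')$ if $G^{ij'}(y,p)<G^{ij}(y,p)$ for some $y\in\CC$.
\end{itemize}
Consider the following three conditions.
\begin{itemize}
\item[(H)] No graph $\Gamma(\CC,p)$ has a cycle containing an arrow of player 1.
\item[(O)] For all $\CC,p,i,i'$, the difference $G^{ij}(y,p)-G^{i'j}(y,p)$ is either nonnegative for all $(y,j)\in\CC\times D^2$ or nonpositive for all of them.
\item[(S)] For all $x,p$, every $2\times2$ submatrix of $(G^{ij}(x,p))$ has a saddle point in pure strategies.
\end{itemize}
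Condition (O) says that, for each $p$, the modes of player 1 are totally ordered in a way which no move of player 2 can reverse. Our main results are as follows.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)}, the Isaacs condition and {\rm(H)}. Then $V_-=V_+$, and this function is the unique viscosity solution of {\rm SQVI}$(G)$. Condition {\rm(H)} follows from {\rm(O)}, and it is equivalent to {\rm(S)} when $F=\{0\}$.
\end{theorem}

\begin{theorem}\label{thm:exact}
Fix $A,f,k$ and $F$ as in {\rm(A1)} and {\rm(A3)}. For a class $\mathcal P$ of functions, say that the game is \emph{determined under $\mathcal P$} if it has a value for every $\lambda>0$, every $K\subset F$, all costs satisfying {\rm(A2)}, and every running cost $k+g$ with $g\in\mathcal P$.
\begin{enumerate}
\item[\rm(i)] The game is determined under the bounded Lipschitz functions $g(x,j)$ if and only if the Isaacs condition and {\rm(O)} hold.
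\item[\rm(ii)] If $F=\{0\}$, the game is determined under the bounded Lipschitz functions $g(x)$ if and only if the Isaacs condition and {\rm(S)} hold.
\end{enumerate}
In both cases, if the conditions fail, then for every sufficiently large $\lambda$ there is a game without a value which has $K=F$, symmetric switching costs, and a Lipschitz, strictly subadditive impulse cost.
\end{theorem}

\begin{remark}\label{rem:sep}
The Isaacs condition and (O) hold if
\[
f^{ij}=f_1^i(x,a)+f_2^j(x,b),\qquad k^{ij}=k_1^i(x,a)+k_2^j(x,b),
\]
with $f_1$ and $k_1$ constant on the cosets of $F$. Without impulses this covers all data of separated form. With arbitrary impulses it covers the models in which player 1 is an additive disturbance, that is, $f_1$ and $k_1$ do not depend on $x$. Such games do not split into two control problems, since both players steer the same state.
\end{remark}

\section{Dynamic programming principle}

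In this section we assume (A1) and (A2). We state two lemmas on the values first and prove them afterwards. Fix a position $(x,i,j)$. For continuous controls $a(\cdot),b(\cdot)$, let $y$ be the trajectory from $x$ along which nobody moves, and put
\[
R_t[w](a,b)=\int_0^te^{-\lambda s}k^{ij}(y(s),a(s),b(s))\,ds+e^{-\lambda t}w(y(t)).
\]
Since $\|y(t)-S(t)x\|\le Bt$, we have $R_t[w]\to w(x)$ as $t\downarrow0$ for continuous $w$, uniformly in the controls.

\begin{lemma}\label{lem:obs}
Let $V$ be $V_-$ or $V_+$. Then $V^{ij}\in\BUC$ and $M_+^{ij}V\le V^{ij}\le M_*^{ij}V$.
\end{lemma}

\begin{lemma}\label{lem:dpp}
The following hold for all small $t>0$, all constants $a_0\in U^1$, $b_0\in U^2$, and all Borel maps $\mathsf b:U^1\to U^2$, $\mathsf a:U^2\to U^1$.
\begin{enumerate}
\item[\rm(i)] If $V_-^{ij}(x)>M_+^{ij}V_-(x)$, then $V_-^{ij}(x)\le\sup_{a(\cdot)}R_t[V_-^{ij}](a,\mathsf b\circ a)$.
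\item[\rm(ii)] If $V_-^{ij}(x)<M_*^{ij}V_-(x)$, then $V_-^{ij}(x)\ge\inf_{b(\cdot)}R_t[V_-^{ij}](a_0,b)$.
\item[\rm(iii)] If $V_+^{ij}(x)<M_*^{ij}V_+(x)$, then $V_+^{ij}(x)\ge\inf_{b(\cdot)}R_t[V_+^{ij}](\mathsf a\circ b,b)$.
\item[\rm(iv)] If $V_+^{ij}(x)>M_+^{ij}V_+(x)$, then $V_+^{ij}(x)\le\sup_{a(\cdot)}R_t[V_+^{ij}](a,b_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:obs}]
Either player may decline to move, so $|V|\le\|k\|_\infty/\lambda$. If the same controls are used from $x$ and from $x'$, then by Gronwall's inequality the payoffs $J_T$ differ by at most
\[
\int_0^\infty e^{-\lambda t}\min\{2\|k\|_\infty,\,Le^{Lt}\|x-x'\|\}\,dt .
\]
This gives uniform continuity.

The player who uses a strategy can put any given move, at time $0$, in front of its output. If the opponent puts a given move in front of his control, the strategy induces a strategy for the new position. The moves of the two players commute, and the cost of a move does not depend on the opponent's moves. The obstacle inequalities follow.
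\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dpp}]
(i) Let $\eta>0$. Player 2 uses $\mathsf b(a(s))$ and makes no move until $\sigma=\min(t,\tau)$, where $\tau$ is the time of the first switch of player 1. If $\sigma<t$ and this switch leads to $i'$, he continues with an $\eta$-optimal strategy for $(y(\sigma),i',j)$, applied to the rest of the opponent's control. If $\sigma=t$, he continues with an $\eta$-optimal strategy for $(y(t),i,j)$. This defines a strategy, and therefore
\[
V_-^{ij}(x)\le\eta+\max\Big\{\sup_{a(\cdot)}R_t[V_-^{ij}](a,\mathsf b\circ a),\ \sup_{a(\cdot),\,s<t}R_s[M_+^{ij}V_-](a,\mathsf b\circ a)\Big\}.
\]
For small $t$ the last supremum is less than $V_-^{ij}(x)$. Now let $\eta\downarrow0$.

(ii) Let $\beta$ be $\eta$-optimal, and let $\omega$ be the control $a_0$ without switches. Applying $\beta$ to the controls which agree with $\omega$ on $[0,T)$ induces a strategy for the position reached at time $T-$. Hence, for every $T>0$,
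\begin{equation}\label{eq:dpp}
V_-^{ij}(x)+\eta\ge J_T(\omega,\beta(\omega))+e^{-\lambda T}V_-(\text{position at }T-).
\end{equation}
Let $\tau$ be the time of the first move in $\beta(\omega)$. If $\tau<t$, let $T\downarrow\tau$ in \eqref{eq:dpp} and apply Lemma~\ref{lem:obs} to all the moves at time $\tau$ except the first. We get $V_-^{ij}(x)+\eta\ge R_\tau[M_*^{ij}V_-]$, which is impossible for small $t$ and $\eta$. So $\tau\ge t$, and \eqref{eq:dpp} with $T=t$ gives (ii) as $\eta\downarrow0$.

Exchanging the roles of the players in these two arguments gives (iii) and (iv).
\end{proof}

We next recall Tataru's distance
\[
d(x,y)=\inf_{t\ge0}\,\big[t+\|x-S(t)y\|\big].
\]
It satisfies $d(x,z)\le d(x,y)+d(y,z)$, $d(x,y)\le\|x-y\|$ and $d(S(t)x,x)\le t$. Thus $d(\cdot,y)$ is $1$-Lipschitz and $d(S(t)x,y)\le d(x,y)+t$. Also, $d(x_n,x)\to0$ implies $x_n\to x$. On $\E^2$ we use the diagonal semigroup and keep the notation $S$, $A$, $d$.

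The next lemma is the variational principle of \cite{T,CL}, and the one after it is a version of the doubling theorem of \cite{CL}. We include proofs of the forms that we need.

\begin{lemma}\label{lem:eke}
Let $\mathcal Z$ be a closed subset of a finite product of copies of $\E$ and $\E^2$, and let $\varrho$ be the sum of the Tataru distances of the factors. Let $\Theta:\mathcal Z\to\R$ be continuous and bounded above. For $z_0\in\mathcal Z$ and $\delta>0$ there is $\hat z\in\mathcal Z$ such that $\Theta(\hat z)\ge\Theta(z_0)+\delta\varrho(\hat z,z_0)$ and $\Theta-\delta\varrho(\cdot,\hat z)$ attains its maximum at $\hat z$.
\end{lemma}

\begin{proof}
Given $z_n$, put $T_n=\{z:\Theta(z)\ge\Theta(z_n)+\delta\varrho(z,z_n)\}$, and choose $z_{n+1}\in T_n$ with $\Theta(z_{n+1})\ge\sup_{T_n}\Theta-2^{-n}$. The sets $T_n$ are closed and decreasing, and $\sum\varrho(z_{n+1},z_n)<\infty$. So in each factor $z_{n+1}=S(t_n)z_n+e_n$ with $\sum(t_n+\|e_n\|)<\infty$. For $q>n$, the point $z_q$ is within $\sum_{s\ge n}\|e_s\|$ of $S(t_n+\dots+t_{q-1})z_n$, which converges as $q\to\infty$. Hence $(z_n)$ is Cauchy, and its limit $\hat z$ lies in every $T_n$. If $\Theta(z)-\delta\varrho(z,\hat z)>\Theta(\hat z)$, then $z$ lies in every $T_n$. This gives $\Theta(z)\le\Theta(\hat z)$, a contradiction.
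\end{proof}

Say that $w\in\BUC$ has \emph{property} (R) \emph{for $G$ in $O$} if the following holds. Whenever $x\in O$, $z\in D(A)$, $\theta>0$, and $w-\Phi_0$ attains its maximum at $x$, where
\begin{equation}\label{eq:Phi0}
\Phi_0=\frac{\|\cdot-z\|^2}{2\theta}+\theta\,d(\cdot,x),
\end{equation}
we have
\[
\lambda w(x)+\ip{Az}{p}\le G(x,p)+(1+B)\theta,\qquad p=(x-z)/\theta .
\]

\begin{lemma}\label{lem:sum}
Let all Hamiltonians satisfy \eqref{eq:lip}.
\begin{enumerate}
\item[\rm(i)] Let $r\in\{1,2\}$, and let $w_s\in\BUC$ have property {\rm(R)} for $G_s$ near $\hat x_s$, for $1\le s\le r$. Put $W(X)=\sum_sw_s(x_s)$. If $\Phi=\phi+\psi$ is a test function on $\E^r$ and $W-\Phi$ has a local maximum at $\hat X=(\hat x_s)$, then
\[
\lambda W(\hat X)+D_A^-\Phi(\hat X)\le\sup_{\|q\|\le L(\psi)}\sum_sG_s\big(\hat x_s,D_s\phi(\hat X)+q_s\big).
\]
\item[\rm(ii)] A function $w\in\BUC$ is a $G$-subsolution in $O$ if and only if it has property {\rm(R)} for $G$ in $O$.
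\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mathcal B$ be a closed ball centred at $\hat X$ on which $D\phi$ is bounded and $W-\Phi$ is maximal at $\hat X$. Fix $\delta>0$ and put $\Phi_\delta=\Phi+\delta d(\cdot,\hat X)$. On $\E^r\times\mathcal B$ consider
\[
\Theta(X,Z)=W(X)-\frac{\|X-Z\|^2}{2\theta}-\Phi_\delta(Z).
\]
By density there is a point $(X_0,Z_0)$ with $Z_0\in D(A)$ at which $\Theta\ge\sup\Theta-\theta^2$. The set $\mathcal D=\{Z\in D(A):\|AZ\|\le\|AZ_0\|\}$ is closed and invariant under $S(t)$. Lemma~\ref{lem:eke}, applied on $\E^r\times(\mathcal B\cap\mathcal D)$, gives a point $(X,Z)$ with $\Theta(X,Z)\ge\sup\Theta-\theta^2$ which maximizes
\begin{equation}\label{eq:pert}
(X',Z')\mapsto\Theta(X',Z')-\theta\sum_sd(x_s',x_s)-\theta\,d(Z',Z)
\end{equation}
on that set.

Since $\sup\Theta\ge(W-\Phi)(\hat X)$, we have $\|X-Z\|^2=O(\theta)$ and
$\delta d(Z,\hat X)\le W(X)-W(Z)+\theta^2$. So $X$ and $Z$ tend to $\hat X$ as $\theta\downarrow0$. Put $P=(X-Z)/\theta$. For small $\theta$, property (R) in each variable gives
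\begin{equation}\label{eq:s1}
\lambda W(X)+\ip{AZ}{P}\le\sum_sG_s(x_s,P_s)+r(1+B)\theta .
\end{equation}
For small $t$ we may take $X'=X$ and $Z'=S(t)Z$ in \eqref{eq:pert}. This yields
\[
\Phi(Z)-\Phi(S(t)Z)\le t\ip{AZ}{P}+(\delta+\theta)t+o(t)\qquad(t\downarrow0),
\]
and therefore
\begin{equation}\label{eq:s2}
D_A^-\Phi(\hat X)\le\liminf_{\theta\downarrow0}\ip{AZ}{P}+\delta .
\end{equation}
Finally, let $e$ be a unit vector and $Z'=Z+\theta^{3/2}e$. The inequality $\Theta(X,Z')\le\Theta(X,Z)+\theta^2$ reads
\[
\ip{P}{e}\le\theta^{-3/2}\big(\Phi_\delta(Z')-\Phi_\delta(Z)\big)+\tfrac32\theta^{1/2}.
\]
Since $D\phi$ is continuous at $\hat X$, it follows that
\begin{equation}\label{eq:s3}
\limsup_{\theta\downarrow0}\|P-D\phi(\hat X)\|\le L(\psi)+\delta .
\end{equation}
Combine \eqref{eq:s1}--\eqref{eq:s3} with \eqref{eq:lip}, and let $\theta\downarrow0$ and then $\delta\downarrow0$.

(ii) The `if' part is (i) with $r=1$. For the converse, note that
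\[
\|S(t)y-z\|^2\le\|y-z\|^2+2\ip{S(t)(y-z)}{S(t)z-z}+O(t^2).
\]
Hence $D_A^-\Phi_0(x)\ge\ip{Az}{p}-\theta$. Property (R) now follows from Definition~\ref{def:scalar} and \eqref{eq:lip}.
\end{proof}

\begin{theorem}\label{thm:visc}
Under {\rm(A1)} and {\rm(A2)}, $V_-$ is a viscosity solution of {\rm SQVI}$(G_-)$ and $V_+$ is a viscosity solution of {\rm SQVI}$(G_+)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:obs} and \ref{lem:sum}(ii), it is enough to check (R). Let $\Phi_0$ be as in \eqref{eq:Phi0}. Along a trajectory from $x$ without moves,
\[
y(t)-z=S(t)(x-z)+\int_0^tS(t-s)(f-Az)\,ds,\qquad d(y(t),x)\le(1+B)t .
\]
Expand $\|y(t)-z\|^2$ and use the contraction property and the strong continuity of $S$ and $S^*$. We obtain, uniformly in the controls,
\begin{equation}\label{eq:chain}
\Phi_0(y(t))-\Phi_0(x)\le\int_0^t\ip{p}{f^{ij}(x,a(s),b(s))-Az}\,ds+(1+B)\theta t+o(t).
\end{equation}

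Let $w=V_-^{ij}$. Suppose that $w-\Phi_0$ is maximal at $x$ and $w(x)>M_+^{ij}V_-(x)$. By \eqref{eq:chain},
\[
R_t[w]-w(x)\le\int_0^t\GG^{ij}(x,p,a,b)\,ds-t\big[\lambda w(x)+\ip{Az}{p}-(1+B)\theta\big]+o(t).
\]
For $\eta>0$, compactness gives a finitely valued Borel map $\mathsf b$ such that $\GG^{ij}(x,p,a,\mathsf b(a))\le G_-^{ij}(x,p)+\eta$ for all $a$. Lemma~\ref{lem:dpp}(i) then gives (R) for $w$.

Suppose instead that $-w-\Phi_0$ is maximal at $x$ and $w(x)<M_*^{ij}V_-(x)$. Then
\[
R_t[w]-w(x)\ge\int_0^t\GG^{ij}(x,-p,a,b)\,ds-t\big[\lambda w(x)-\ip{Az}{p}+(1+B)\theta\big]+o(t).
\]
Choose $a_0$ with $\min_b\GG^{ij}(x,-p,a_0,b)=G_-^{ij}(x,-p)$. Lemma~\ref{lem:dpp}(ii) gives (R) for $-w$, with the Hamiltonian $-G_-^{ij}(x,-p)$.

The same two estimates, with parts (iv) and (iii) of Lemma~\ref{lem:dpp}, prove the statement for $V_+$.
\end{proof}

\section{Existence of value}

In this section we assume (A1)--(A3), and $G$ is either $G_-$ or $G_+$. We begin with three lemmas and then prove the comparison theorem. The first lemma is elementary. Its second part is a relative of Shapley's $2\times2$ theorem \cite{Sh} (see also \cite{BS}), and we claim no novelty for it.

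\begin{lemma}\label{lem:graph}
Condition {\rm(O)} implies {\rm(H)}. If $F=\{0\}$, then {\rm(H)} is equivalent to {\rm(S)}.
\end{lemma}

\begin{proof}
Under (O), pointwise domination on $\CC\times D^2$ is a total preorder on $D^1$. An arrow of player 1 goes strictly up in this preorder, and an arrow of player 2 does not change $i$. This gives (H).

Let $F=\{0\}$, so that each graph comes from a single matrix $G$. Every cycle then contains arrows of both players. A $2\times2$ submatrix without a saddle point has an arrow out of each entry, and so contains a cycle.

Conversely, take a shortest cycle. Its arrows alternate between the players, so it has the form
\[
(i_0,j_0)\to(i_1,j_0)\to(i_1,j_1)\to(i_2,j_1)\to\cdots,
\]
with indices modulo some $r\ge2$. We may assume that $G^{i_1j_0}$ is the least of the entries $G^{i_{n+1}j_n}$. Suppose that $G^{i_0j_1}<G^{i_1j_0}$. Then $r\ge3$, and the arrows $(i_0,j_{r-1})\to(i_0,j_1)\to(i_2,j_1)$ shorten the cycle, which is impossible. Hence
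\begin{equation}\label{eq:mp}
\min\{G^{i_1j_0},G^{i_0j_1}\}>\max\{G^{i_0j_0},G^{i_1j_1}\},
\end{equation}
and this submatrix has no saddle point.
\end{proof}

Let $\hat c^1(i,i')$ be the least total cost of a chain of switches from $i$ to $i'$, with $\hat c^1(i,i)=0$. Define $\hat c^2$ likewise. For a subsolution $u$ and a supersolution $v$ of SQVI$(G)$, put
\[
\uu^{ij}=\max_{i'}\,[u^{i'j}-\hat c^1(i,i')]\ge u^{ij},\qquad
\vv^{ij}=\min_{j'}\,[v^{ij'}+\hat c^2(j,j')]\le v^{ij}.
\]

\begin{lemma}\label{lem:env}
We have $\uu^{ij}\le N\uu^{ij}$, and both $w=\uu$ and $w=\vv$ satisfy
\begin{equation}\label{eq:env}
w^{i'j}-\hat c^1(i,i')\le w^{ij}\le w^{ij'}+\hat c^2(j,j')\qquad\text{for all }i,i',j,j'.
\end{equation}
Given $i,j,x,y$, there are $i'$ and $j'$ such that
\begin{equation}\label{eq:sel}
\begin{aligned}
\uu^{ij}(x)&=u^{i'j}(x)-\hat c^1(i,i'),&\qquad u^{i'j}(x)&>M_+^{i'j}u(x),\\
\vv^{ij}(y)&=v^{ij'}(y)+\hat c^2(j,j'),& v^{ij'}(y)&<M_-^{ij'}v(y).
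\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The left inequality for $\uu$ and the right inequality for $\vv$ follow from the triangle inequality for $\hat c^1$ and $\hat c^2$. The others are inherited from $u^{ij}\le M_*^{ij}u$ and $v^{ij}\ge M_+^{ij}v$.

Among the indices attaining the maximum in $\uu^{ij}(x)$, choose $i'$ with $u^{i'j}(x)$ largest. If $u^{i'j}(x)\le u^{i''j}(x)-c^1(i',i'')$ for some $i''\ne i'$, then $i''$ also attains the maximum and $u^{i''j}(x)>u^{i'j}(x)$. This contradicts the choice of $i'$. The index $j'$ is chosen symmetrically.
\end{proof}

Points which are close in Tataru's distance need not be close in norm. In the comparison proof we must nevertheless keep the gradient and the coset almost fixed while impulses and applications of Lemma~\ref{lem:eke} alternate. The following penalty achieves this. Let $Q$ be the orthogonal projection onto $F^\perp$. For $X=(x,y)\in\E^2$ and $h>0$, put
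\[
\pi X=(x-y,\,Qy),\qquad P_h(X)=\sup_{s\ge0,\ 0\le t\le h}\big\|\pi\big(S(s+t)X-S(s)X\big)\big\|.
\]

\begin{lemma}\label{lem:P}
The function $P_h$ is a seminorm with the following properties.
\begin{enumerate}
\item[\rm(i)] $P_h(X)\le4\|X\|$, $P_h(S(t)X)\le P_h(X)$, and $P_h(X)\to0$ as $h\downarrow0$.
\item[\rm(ii)] There is a constant $C_F$ such that $P_h(\xi,\xi)\le C_Fh\|\xi\|$ for all $\xi\in F$.
\item[\rm(iii)] If $n$ is an integer and $d(X',X)<nh$, then $\|\pi X'-\pi X\|\le nP_h(X)+2nh$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\|\pi\|\le2$, we have $P_h(X)\le2\sup_{t\le h}\|S(t)X-X\|$, and (i) follows. If $F$ is invariant, then $P_h(\xi,\xi)=0$. If $F\subset D(A)$, then $P_h(\xi,\xi)\le h\|A\xi\|$, and $A$ is bounded on $F$ by the closed graph theorem. This proves (ii). For (iii), choose $t<nh$ with $\|X'-S(t)X\|<nh$, and divide $[0,t]$ into $n$ equal parts.
\end{proof}

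For $\gamma\ge0$, let $\Gamma_\gamma(\CC,p)$ be the subgraph of $\Gamma(\CC,p)$ which keeps the arrow $(i,j)\to(i',j)$, respectively $(i,j)\to(i,j')$, only if for some $y\in\CC$
\[
G^{i'j}(y,p)-G^{ij}(y,p)>\lambda\hat c^1(i,i')+\gamma,\quad\text{respectively}\quad
G^{ij}(y,p)-G^{ij'}(y,p)>\lambda\hat c^2(j,j').
\]
Call a cycle \emph{free} if the sum of $\hat c^1$ over its arrows of player 1 equals the sum of $\hat c^2$ over its arrows of player 2.

\begin{theorem}\label{thm:comp}
Assume {\rm(A1)--(A3)}. Let $u$ be a subsolution and $v$ a supersolution of {\rm SQVI}$(G)$, and put $m=\sup_{i,j,x}(u^{ij}-v^{ij})(x)$. If $\lambda m>\gamma\ge0$, then some graph $\Gamma_\gamma(\CC,p)$ has a cycle containing an arrow of player 1. If $F=\{0\}$, the cycle can be chosen free.
\end{theorem}

The usual proof under the nonzero loop condition follows active obstacles until it finds one pair of modes at which both differential inequalities hold; see \cite{Y1,DHM,EM}. We also follow active obstacles, but we compare the inequality for $u$ at $(i',j)$ with the inequality for $v$ at a different pair $(i,j')$. The factor $\mu<1$ below is a familiar device from impulse control \cite{Ba}.

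\begin{proof}
\emph{Step 1. The auxiliary function.} Let $\varpi$ be a modulus of continuity of $u$, and let $C_0=(4\|u\|_\infty+2)^{1/2}$. Put $e(\epsilon)=LC_0\sqrt\epsilon+2L\varpi(C_0\sqrt\epsilon)$. Fix $\epsilon,\delta\in(0,1)$ such that
\begin{equation}\label{eq:par}
e(\epsilon)+(1+10B)\delta<\lambda m-\gamma .
\end{equation}
Choose $r_0$ such that $\|\xi\|\le r_0$ whenever $l(\xi)\le2\|v\|_\infty+1$, and put
\[
C_1=\frac{2+C_Fr_0}{c_0},\qquad \bar c=\max\hat c^1,\qquad C_2=1+m_1m_2C_1\bar c .
\]
For small $h>0$ let $\mu=1-C_1h$, and define, for $X=(x,y)$,
\begin{align*}
\Psi_0^{ij}(X)&=\uu^{ij}(x)-\vv^{ij}(y)-\frac{\|x-y\|^2}{2\epsilon},\\
\Psi^{ij}(X)&=\mu\,\uu^{ij}(x)-\vv^{ij}(y)-\frac{\|x-y\|^2}{2\epsilon}-\delta P_h(X).
\end{align*}
From now on, $o(1)$ denotes a quantity bounded by a function of $h$ which tends to $0$ as $h\downarrow0$, with $\epsilon$ and $\delta$ fixed.

Let $m_\epsilon=\sup\Psi_0$, so that $m_\epsilon\ge m$. By Lemma~\ref{lem:P}(i), $\sup\Psi\to m_\epsilon$ as $h\downarrow0$. Call $(i,j,X)$ \emph{good} if $\Psi^{ij}(X)\ge\sup\Psi-C_2h$. Since $\Psi=\Psi_0-\delta P_h+O(h)$, every good triple satisfies
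\begin{equation}\label{eq:good}
P_h(X)=o(1),\qquad\Psi_0^{ij}(X)=m_\epsilon-o(1).
\end{equation}
Comparing with $\Psi_0^{ij}(y,y)\le m_\epsilon$ gives $\|x-y\|^2/2\epsilon\le\uu^{ij}(x)-\uu^{ij}(y)+o(1)$. Thus, with $p=(x-y)/\epsilon$,
\begin{equation}\label{eq:close}
\|x-y\|\le C_0\sqrt\epsilon,\qquad L(1+\|p\|)\|x-y\|\le e(\epsilon)+o(1).
\end{equation}

\emph{Step 2. A walk through good triples.} Start from a triple with $\Psi\ge\sup\Psi-h$, whose point is $(x_0,y_0)$. Put $p_0=(x_0-y_0)/\epsilon$ and $\CC=y_0+F$. We modify the triple in rounds.

Each round begins with an application of Lemma~\ref{lem:eke}. It replaces the current point $X^\circ$ by a point $X=(x,y)$ such that $\Psi^{ij}-\delta d(\cdot,X)$ is maximal at $X$, and it increases $\Psi$ by at least $\delta d(X,X^\circ)$. Choose $i'$ and $j'$ as in \eqref{eq:sel}, and let $y^*$ be the point of $\CC$ nearest to $y$. The round ends in one of three ways.

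\emph{Case 1: $v^{ij'}(y)\ge Nv^{ij'}(y)$.} Choose $\xi\in K$ with $v^{ij'}(y+\xi)+l(\xi)\le v^{ij'}(y)+h$. Then $\|\xi\|\le r_0$ and $\vv^{ij}(y+\xi)\le\vv^{ij}(y)-l(\xi)+h$. Also $\uu^{ij}(x+\xi)\ge\uu^{ij}(x)-l(\xi)$. Replace $X$ by $X+(\xi,\xi)$. This does not change $\pi X$. By Lemma~\ref{lem:P}(ii), it increases $\Psi$ by at least
\[
(1-\mu)l(\xi)-h-C_Fr_0h\ge h .
\]

\emph{Case 2: Case 1 fails, and $G^{ij}(y^*,p_0)-G^{ij'}(y^*,p_0)>\lambda\hat c^2(j,j')$.} Replace $j$ by $j'$. This follows an arrow of player 2 in $\Gamma_\gamma(\CC,p_0)$. By \eqref{eq:env} and \eqref{eq:sel}, $\vv(y)$ decreases by exactly $\hat c^2(j,j')$, while $\uu(x)$ decreases by at most this amount. So $\Psi$ increases by at least $(1-\mu)c_0\ge h$.

\emph{Case 3: Cases 1 and 2 fail.} Replace $i$ by $i'$. Now $\uu(x)$ increases by exactly $\hat c^1(i,i')$, while $\vv(y)$ increases by at most this amount. So $\Psi$ decreases by at most $C_1\bar ch$.

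We stop when Case 3 has occurred $m_1m_2$ times. The total decrease of $\Psi$ is then at most $(C_2-1)h$. Hence all the triples visited are good, and the total increase of $\Psi$ is at most $C_2h$. It follows that the procedure stops after at most $m_1m_2+C_2$ rounds, and that $d(X,X^\circ)\le C_2h/\delta$ in each round. By Lemma~\ref{lem:P}(iii) and \eqref{eq:good}, the total change of $\pi X$ is $o(1)$. Therefore, throughout the walk,
\begin{equation}\label{eq:pin}
\|p-p_0\|=o(1),\qquad\|y-y^*\|=o(1).
\end{equation}

\emph{Step 3. Case 3 follows an arrow of player 1.} We have $u^{i'j}-\hat c^1(i,i')\le\uu^{ij}$ and $v^{ij'}+\hat c^2(j,j')\ge\vv^{ij}$, with equality at $x$ and $y$ respectively. So the function
\[
(x',y')\mapsto\mu u^{i'j}(x')-v^{ij'}(y')-\Phi(x',y')
\]
is maximal at $X$, where
\[
\Phi=\phi+\psi,\qquad\phi(x',y')=\frac{\|x'-y'\|^2}{2\epsilon},\qquad\psi=\delta P_h+\delta d(\cdot,X).
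\]
Here $L(\psi)\le5\delta$. Since $\phi$ and $P_h$ do not increase along the semigroup, $D_A^-\Phi(X)\ge-\delta$.

By \eqref{eq:sel}, $\mu u^{i'j}$ is a subsolution near $x$ for the Hamiltonian $\mu G^{i'j}(\cdot,\cdot/\mu)$. By \eqref{eq:sel} and the failure of Case 1, $v^{ij'}$ is a $G^{ij'}$-supersolution near $y$. Lemma~\ref{lem:sum} gives
\[
\lambda\big(\mu u^{i'j}(x)-v^{ij'}(y)\big)\le\mu G^{i'j}(x,p/\mu)-G^{ij'}(y,p)+(1+10B)\delta .
\]
By \eqref{eq:sel} and \eqref{eq:good}, the left side is at least $\lambda\big(m+\hat c^1(i,i')+\hat c^2(j,j')\big)-o(1)$. Using \eqref{eq:lip}, \eqref{eq:close}, \eqref{eq:pin} and \eqref{eq:par}, we get, for small $h$,
\[
G^{i'j}(y^*,p_0)-G^{ij'}(y^*,p_0)>\gamma+\lambda\hat c^1(i,i')+\lambda\hat c^2(j,j').
\]
Since Case 2 fails, it follows that
\[
G^{i'j}(y^*,p_0)-G^{ij}(y^*,p_0)>\gamma+\lambda\hat c^1(i,i').
\]
Thus $i'\ne i$, and $(i,j)\to(i',j)$ is an arrow of $\Gamma_\gamma(\CC,p_0)$.

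\emph{Step 4. The cycle.} The modes have followed a walk in $\Gamma_\gamma(\CC,p_0)$ with $m_1m_2$ arrows of player 1. Among the initial vertex and the end points of these arrows, two coincide. So there is a closed walk, and hence a cycle, which contains an arrow of player 1.

Let $F=\{0\}$. Then Case 1 never occurs. Also $\pi$ is an isomorphism, so all the points visited are within $o(1)$ of each other. By \eqref{eq:good}, $\uu(x)-\vv(y)$ is constant along the walk up to $o(1)$. Hence $\uu(x)$ increases by $\hat c^1$ at each arrow of player 1 and decreases by $\hat c^2+o(1)$ at each arrow of player 2. The first repetition of a vertex therefore gives a simple cycle whose net cost is $o(1)$. There are only finitely many simple cycles, so this cycle is free when $h$ is small. A free cycle contains arrows of both players.
\end{proof}

\begin{corollary}\label{cor:gap}
Assume {\rm(A1)--(A3)} and the Isaacs condition, and let $\gamma\ge0$. Suppose that no $\Gamma_\gamma(\CC,p)$ has a cycle containing an arrow of player 1 or, if $F=\{0\}$, only that none has a free cycle. Then
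\[
\|V_+-V_-\|_\infty\le\gamma/\lambda .
\]
If $\gamma=0$, then $V_-=V_+$ is the unique viscosity solution of {\rm SQVI}$(G)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:comp}, any two viscosity solutions differ by at most $\gamma/\lambda$. By Theorem~\ref{thm:visc}, $V_-$ and $V_+$ are solutions.
\end{proof}

The bound is attained in Example~\ref{ex:basic}, with $\gamma=1$. If $F=\{0\}$ and the switching costs satisfy the triangle inequality, the nonzero loop condition excludes all free cycles. The corollary therefore contains the classical theorem on switching games, in its Hilbert space form.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Gamma_0(\CC,p)$ is a subgraph of $\Gamma(\CC,p)$, condition (H) allows us to apply Corollary~\ref{cor:gap} with $\gamma=0$. The last sentence of the theorem is Lemma~\ref{lem:graph}.
\end{proof}

\section{Nonexistence of value}

In this section we prove Theorem~\ref{thm:exact}, and then show that (A3) cannot be omitted. A single construction covers the failure of the Isaacs condition, of (O) and of (S).

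\begin{proposition}\label{prop:no}
Assume {\rm(A1)} and {\rm(A3)}. Suppose that $x_1-x_0\in F$ and
\begin{equation}\label{eq:conf}
G_-^{i_nj_n}(x_n,p)<0<G_+^{i_{1-n}j_n}(x_n,p),\qquad n=0,1,
\end{equation}
where either $i_0=i_1$ and $(j_0,x_0)=(j_1,x_1)$, or $i_0\ne i_1$ and $(j_0,x_0)\ne(j_1,x_1)$. Then for every sufficiently large $\lambda$ there are costs satisfying {\rm(A2)} with $K=F$, and a bounded Lipschitz function $g(x,j)$, such that the game with running cost $k+g$ has no value.

The switching costs are symmetric, and $l$ is Lipschitz and strictly subadditive. If $x_0=x_1$ or $j_0=j_1$, then $g$ does not depend on $j$.
\end{proposition}

\begin{proof}
\emph{Step 1. The data.} Put $\xi=x_1-x_0$. By (A3), $F\cap D(A)$ is dense in $F$. The inequalities \eqref{eq:conf} are strict, so we may assume that $p\in D(A^*)$, $x_0\in D(A)$ and $\xi\in F\cap D(A)$, without changing whether $\xi=0$.

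By compactness and (A1), there are $\eta,\rho>0$ and Borel maps $\mathsf a_n,\mathsf b_n$ such that, for all $a,b$ and $\|y-x_n\|\le\rho$,
\begin{equation}\label{eq:fb}
\GG^{i_nj_n}(y,p,a,\mathsf b_n(a))\le-\eta,\qquad
\GG^{i_{1-n}j_n}(y,p,\mathsf a_n(b),b)\ge\eta .
\end{equation}
If $\xi\ne0$, we also require $3\rho\le\|\xi\|$. Define the constants
\[
\Lambda_1=\|p\|\rho+2,\qquad\Lambda_2=2\|p\|+\frac{\Lambda_1+1}{\rho},\qquad
\Lambda=\max\{\Lambda_2+\|p\|,\,2\Lambda_1\}.
\]
Below, $\lambda$ is large, and $C$ denotes constants independent of $\lambda$.

Let $c=\eta/(2\lambda)$ if both $j_0\ne j_1$ and $\xi\ne0$, and let $c=\eta/\lambda$ otherwise. A switch between $i_0$ and $i_1$ costs $\eta/\lambda$. A switch between $j_0$ and $j_1$ costs $c$. All other switches cost $\Lambda$. On $K=F$ put
\[
l(\zeta)=\min_{q\in\mathbb Z}\big[c\max(1,|q|)^{1/2}+\Lambda\|\zeta-q\xi\|\big].
\]
This function is Lipschitz, coercive and strictly subadditive, and $l(\pm\xi)=c$.

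Let $\chi_n(x)=\min\{1,(2\|x-x_n\|/\rho-1)^+\}$, and put
\[
g_n(x)=(1-\chi_n(x))\big[\lambda\ip{p}{x-x_n}+\ip{A^*p}{x}\big]+\chi_n(x)\lambda^3 .
\]
Define $g(x,j)=\min\{g_n(x):j_n=j\}$ for $j\in\{j_0,j_1\}$, and $g(x,j)=g(x,j_0)$ for the other $j$. Then $g$ is bounded and Lipschitz, and it does not depend on $j$ if $\xi=0$ or $j_0=j_1$. Moreover $g\le\lambda^3$ and $k+g\ge-\lambda\Lambda_1$.

Write each impulse as $\zeta=q\xi+e$, where $q$ is a fixed choice of minimizer in $l(\zeta)$. We take $q=0$ if $\xi=0$. Let $\nu(t)$ be the sum of the integers $q$ up to time $t$, and put
\[
\kappa=(j,\nu),\qquad Y=y-x_0-\nu\xi .
\]
Let $\kappa_0=(j_0,0)$. Let $\kappa_1=(j_1,1)$ if $\xi\ne0$, and $\kappa_1=(j_1,0)$ if $\xi=0$. With $c^2(j,j)=0$, the formula
\[
\Delta(\kappa,\kappa')=c^2(j,j')+c\,|\nu-\nu'|^{1/2}
\]
defines a metric, and $\Delta(\kappa_0,\kappa_1)=\eta/\lambda$ when $i_0\ne i_1$. A move of player 2 from $\kappa$ to $\kappa'$ changes $Y$ by a vector $e$ and costs at least $\Delta(\kappa,\kappa')+\Lambda\|e\|$. Between moves, $Y$ is a mild solution of $\dot Y+AY=f-A(x_0+\nu\xi)$. Hence, for $s<t$ in an interval without moves,
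\begin{equation}\label{eq:Y}
\frac{d}{dt}\ip{p}{Y}=\ip{p}{f}-\ip{A^*p}{y}\ \text{ a.e.},\qquad
\|Y(t)\|\le\|Y(s)\|+C(1+|\nu|)(t-s).
\end{equation}

\emph{Step 2. A strategy for player 2.} Start at $(x_0,i_0,j_0)$. While the mode of player 1 is $i_n$, player 2 stays at $\kappa_n$ and uses $\mathsf b_n$. He answers a switch from $i_n$ to $i_{1-n}$ by passing to $\kappa_{1-n}$. This costs exactly $\eta/\lambda$, so the two costs cancel. He stops moving at a time $t_0$, or earlier if player 1 leaves $\{i_0,i_1\}$.

In this play $Y$ is continuous and $\nu\in\{0,1\}$. By \eqref{eq:Y} we can choose $t_0>0$, independent of $\lambda$, such that $\|Y\|\le\rho/2$ on $[0,t_0]$. On this interval $g=\lambda\ip{p}{Y}+\ip{A^*p}{y}$, and \eqref{eq:Y} gives
\[
\int_0^{t_0}e^{-\lambda t}(k+g)\,dt=\int_0^{t_0}e^{-\lambda t}\GG^{ij}(y,p,a,b)\,dt-e^{-\lambda t_0}\ip{p}{Y(t_0)}.
\]
By \eqref{eq:fb}, $\GG\le-\eta$ as long as player 1 stays in $\{i_0,i_1\}$. If he leaves at a time $\tau$, he gains at most $Ce^{-\lambda\tau}/\lambda$ in the last integral and pays $\Lambda e^{-\lambda\tau}$, which is more. The payoff after $t_0$ is at most $C\lambda^2e^{-\lambda t_0}$. Therefore
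\[
V_-^{i_0j_0}(x_0)\le-\frac\eta\lambda+C\lambda^2e^{-\lambda t_0}.
\]
By Lemma~\ref{lem:obs}, $V_-^{i_1j_0}\le V_-^{i_0j_0}+\eta/\lambda$, and so
\begin{equation}\label{eq:up}
V_-^{i_1j_0}(x_0)\le C\lambda^2e^{-\lambda t_0}.
\end{equation}

\emph{Step 3. A strategy for player 1.} Start at $(x_0,i_1,j_0)$. Let $n$ be the index of the last of $\kappa_0,\kappa_1$ visited by player 2, with $n\equiv0$ if these coincide. Player 1 stays in mode $i_{1-n}$ and uses $\mathsf a_n$. Consider the right-continuous function
\[
\Pi(t)=\ip{p}{Y}-\Lambda_2(\|Y\|-\rho)^++\frac\eta\lambda-\Delta(\kappa_n,\kappa).
\]
Let $\sigma\in[0,\infty]$ be the first time at which $\Pi\le-\Lambda_1$. Player 1 makes no switches after time $\sigma$. This defines a strategy. We claim that $J_{t+}+e^{-\lambda t}\Pi(t)$, where $J_{t+}$ includes the moves at time $t$, is nondecreasing up to time $\sigma$. Its value before any move is $\eta/\lambda$.

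A move of player 2 lowers $\Pi$ by at most $\Delta(\kappa,\kappa')+\Lambda\|e\|$, which does not exceed its cost. A switch of player 1 lowers $\Delta(\kappa_n,\kappa)$ from $\eta/\lambda$ to $0$, which pays for the switch. It remains to show that, between moves and before $\sigma$,
\begin{equation}\label{eq:mono}
d\Pi+(k+g-\lambda\Pi)\,dt\ge0
\end{equation}
in the sense of measures. Before $\sigma$ we have $\Pi>-\Lambda_1$. By the choice of the constants, this forces $\|Y\|<2\rho$ and $\Delta(\kappa_n,\kappa)<2\Lambda_1\le\Lambda$. Hence $j\in\{j_0,j_1\}$ and $|\nu|\le C\lambda^2$.

Suppose first that $g(y,j)<\lambda^3$. Then $j=j_q$ and $\|y-x_q\|<\rho$ for some $q\in\{0,1\}$. So $\|(\nu-q)\xi\|<3\rho$, which gives $\kappa=\kappa_q=\kappa_n$ and $\|Y\|<\rho$. Near such a time $\Pi=\ip{p}{Y}+\eta/\lambda$ and $g\ge\lambda\ip{p}{Y}+\ip{A^*p}{y}$. By \eqref{eq:Y}, the left side of \eqref{eq:mono} is at least $(\GG-\eta)\,dt$. This is nonnegative by \eqref{eq:fb}.

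At the remaining times $g=\lambda^3$. By \eqref{eq:Y} we always have $d\Pi\ge-C\lambda^2dt$, and also $\Pi\le C$. So \eqref{eq:mono} holds there as well, and the claim is proved.

If $\sigma<\infty$, the payoff collected after $\sigma$ is at least $-\Lambda_1e^{-\lambda\sigma}\ge e^{-\lambda\sigma}\Pi(\sigma)$. If $\sigma=\infty$, then $\Pi$ is bounded and $e^{-\lambda t}\Pi(t)\to0$. In both cases $J\ge\eta/\lambda$. Thus
\[
V_+^{i_1j_0}(x_0)\ge\eta/\lambda ,
\]
which exceeds the right side of \eqref{eq:up} for large $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Adding $g(x,j)$ to $k$ preserves the Isaacs condition and (O). Adding $g(x)$ preserves the Isaacs condition and (S). So the conditions are sufficient, by Theorem~\ref{thm:main}.

Suppose that the Isaacs condition fails at some $(x_0,p,i_0,j_0)$. After adding a constant to $k$, we have \eqref{eq:conf} with $(x_1,i_1,j_1)=(x_0,i_0,j_0)$. Proposition~\ref{prop:no} gives a game without a value, with $g$ independent of $j$. From now on assume the Isaacs condition.

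If (O) fails, there are $p$, modes $i_0\ne i_1$, and pairs $(j_n,x_n)$ with $x_1-x_0\in F$, such that
\[
G^{i_nj_n}(x_n,p)<G^{i_{1-n}j_n}(x_n,p),\qquad n=0,1 .
\]
The two pairs are necessarily distinct. Hence we can add to $k$ a bounded Lipschitz function of $(x,j)$ so that \eqref{eq:conf} holds. Proposition~\ref{prop:no} then proves (i).

If (S) fails, then \eqref{eq:mp} holds at some $(x_0,p)$. After adding a constant to $k$, we have \eqref{eq:conf} with $x_1=x_0$. Proposition~\ref{prop:no} then proves (ii).
\end{proof}

For a closed subspace $F$ which does not satisfy (A3), Theorem~\ref{thm:main} can fail even if the impulses do not change the running cost at the moment when they are applied.

\begin{example}\label{ex:inf}
Let $\E=\ell^2\times\ell^2$, with points $x=(x',x'')$, and let $A(x',x'')=(0,\mathsf Dx'')$, where $\mathsf De_n=ne_n$. Take $f=0$, $\lambda=1$, $m_2=1$, $D^1=\{0,1\}$ and $c^1\equiv1$. Let $K=F=\{(\zeta,\zeta):\zeta\in\ell^2\}$, and put
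\begin{gather*}
k^1(x)=4\min\{1,\|x'-x''\|\},\qquad k^0=4-k^1,\\
l(\zeta,\zeta)=\max\{1,\|\zeta\|\}^{1/2}+4\int_0^\infty e^{-t}\|e^{-t\mathsf D}\zeta\|\,dt .
\end{gather*}
Assumptions (A1) and (A2) and the Isaacs condition hold. The Hamiltonians are constant on the cosets of $F$, so (O) holds too. Start at $x=0$ in mode $0$.

Suppose that player 1 uses mode $1$ exactly when $\|x'\|\ge1/2$. The running payoff is then at least $2-4\|x''\|$. Each of his switches answers an impulse and is paid for by the first term of $l$. The second terms of $l$ pay for $4\int e^{-t}\|x''\|\,dt$. Hence $V_+^0(0)\ge2$.

Now let player 2 use the impulses $\zeta=e_{n_1},-e_{n_1},e_{n_2},-e_{n_2},\dots$. He applies the first at time $0$, and one more at each switch. Then $\|x'\|=1$ in mode $0$ and $x'=0$ in mode $1$, so the running payoff is at most $4\|x''\|$. Therefore
\[
J\le1+16\sum_q\frac1{n_q+1}.
\]
Since the $n_q$ are arbitrary, $V_-^0(0)\le1$, and there is no value.
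\end{example}

\section{Conclusions}

The conclusion announced in \cite{SD}, a value and a unique viscosity solution without any relation between the players' costs, holds once the Isaacs condition is supplemented by (H). For games without impulses, and charges $g(x)$, the exact supplement is (S). For impulses in a subspace satisfying (A3), and charges $g(x,j)$, it is (O). In games of switching against impulses, where $m_2=1$, these two classes of charges coincide.

Example~\ref{ex:inf} is an infinite dimensional effect: each of its truncations to finitely many coordinates has a value, by Theorem~\ref{thm:main}. Give player 2 a second mode in that example, with the same data and switching cost $1/10$. The two bounds are unchanged, while the cheaper switching and nonzero loop conditions, as quoted in \cite[\S4]{SD}, both hold. So restoring those two conditions does not repair the theorem when $K$ is unbounded.

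Theorem~\ref{thm:exact} concerns the existence of value over all costs, discount rates and charges. A single game may have a value although (H) fails, as Corollary~\ref{cor:gap} shows. We have not found the exact condition when $K$ is restricted to a proper cone, or when player 2 has both switches and impulses and the charge may depend on the state only. In these cases the Isaacs condition and (H) are sufficient, and we do not claim that (H) is necessary.

\begin{thebibliography}{99}
\small

\bibitem{Ba} G. Barles, Deterministic impulse control problems, \emph{SIAM J. Control Optim.} \textbf{23} (1985) 419--432.

\bibitem{BS} O. Biggar and I. Shames, The graph structure of two-player games, arXiv:2209.10182.

\bibitem{Co} A. Cosso, Stochastic differential games involving impulse controls and double-obstacle quasi-variational inequalities, arXiv:1206.1219.

\bibitem{CL} M. G. Crandall and P.-L. Lions, Hamilton--Jacobi equations in infinite dimensions, VI: Nonlinear $A$ and Tataru's method refined, in \emph{Evolution Equations, Control Theory, and Biomathematics}, Lecture Notes in Pure and Appl. Math. 155 (Dekker, 1994) 51--89.

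\bibitem{DHM} B. Djehiche, S. Hamad\`ene and M.-A. Morlais, Viscosity solutions of systems of variational inequalities with interconnected bilateral obstacles, arXiv:1211.4991.

\bibitem{DHMZ} B. Djehiche, S. Hamad\`ene, M.-A. Morlais and X. Zhao, On the equality of solutions of max-min and min-max systems of variational inequalities with interconnected bilateral obstacles, arXiv:1408.4282.

\bibitem{EM} B. El Asri and S. Mazid, Stochastic differential switching game in infinite horizon, arXiv:1805.01223.

\bibitem{ES} L. C. Evans and P. E. Souganidis, Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations, \emph{Indiana Univ. Math. J.} \textbf{33} (1984) 773--797.

\bibitem{HMM} S. Hamad\`ene, R. Martyr and J. Moriarty, A probabilistic verification theorem for the finite horizon two-player zero-sum optimal switching game in continuous time, arXiv:1806.00345.

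\bibitem{IK} H. Ishii and S. Koike, Viscosity solutions of a system of nonlinear second-order elliptic PDEs arising in switching games, \emph{Funkcial. Ekvac.} \textbf{34} (1991) 143--155.

\bibitem{KSS} M. Kocan, P. Soravia and A. \'Swi\k{e}ch, On differential games for infinite-dimensional systems with nonlinear, unbounded operators, \emph{J. Math. Anal. Appl.} \textbf{211} (1997) 395--423.

\bibitem{MS} D. Monderer and L. S. Shapley, Potential games, \emph{Games Econom. Behav.} \textbf{14} (1996) 124--143.

\bibitem{Pe} M. Perninge, Probabilistic representation for viscosity solutions to double-obstacle quasi-variational inequalities, arXiv:2409.04207.

\bibitem{SD} A. J. Shaiju and S. Dharmatti, Infinite dimensional differential games with hybrid controls, \emph{Proc. Indian Acad. Sci. Math. Sci.} \textbf{117} (2007), no.~2; arXiv:0707.1966.

\bibitem{Sh} L. S. Shapley, Some topics in two-person games, in \emph{Advances in Game Theory}, Ann. of Math. Stud. 52 (Princeton, 1964) 1--28.

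\bibitem{T} D. Tataru, Viscosity solutions of Hamilton--Jacobi equations with unbounded nonlinear terms, \emph{J. Math. Anal. Appl.} \textbf{163} (1992) 345--392.

\bibitem{Y1} J. Yong, Differential games with switching strategies, \emph{J. Math. Anal. Appl.} \textbf{145} (1990) 455--469.

\bibitem{Y2} J. Yong, Zero-sum differential games involving impulse controls, \emph{Appl. Math. Optim.} \textbf{29} (1994) 243--261.

\end{thebibliography}

\end{document}
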